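# Sharp thresholds for generic identifiability of overcomplete mixtures of rhythms with dependent envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier-ICA analyses spontaneous EEG/MEG by pooling short-time Fourier coefficients and fitting a real or complex mixing matrix. The pooled sources are not independent, and they may outnumber the channels. We determine how many such sources can be identified from $C$ channels. We assume finite fourth moments and independent uniform phases (signs, in the time domain), and allow any dependence between the envelopes. As $C\to\infty$, the threshold is $C^2/\sqrt{12}$ for pooled time-domain samples, $C^2/2$ for Fourier coefficients with real mixing, and $C^2/\sqrt2$ with complex mixing. Suppose the number of sources is at least $C$ and a fixed fraction below the threshold. Then fourth-order cumulants determine a generic mixing matrix and generic envelope couplings, up to order and scaling, among all models with no more sources. This holds even in Gaussian noise of unknown covariance. A fixed fraction above the threshold, every nonempty open set of models contains two with essentially different mixing matrices and exactly the same data distribution.

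*Key words:* independent component analysis, overcomplete mixtures, dependent sources, identifiability, brain rhythms

## 1. Introduction

Spontaneous EEG and MEG contain rhythms whose amplitudes wax and wane. To decompose such data, Hyvärinen et al. (2010) introduced Fourier-ICA. It pools short-time Fourier coefficients over windows and frequencies and applies independent component analysis (ICA), optionally with a complex mixing matrix that represents phase lags. They proved that maximizing kurtosis separates stationary Gaussian sources with linearly independent spectra when the mixing is invertible. They also argued, on intuitive and experimental grounds, that their richer signal model should separate better than time-domain ICA.

Brain data depart from the ICA model in two ways. First, the sources are dependent. Pooling itself creates dependence, as Hyvärinen et al. noted. Moreover, the envelopes of different rhythms are correlated, and these correlations are used to define resting-state networks (Brookes et al., 2011; Hipp et al., 2012). Second, there can be many more sources than channels.

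Each departure has been studied separately. For invertible mixing, independence can be weakened to allow variance dependencies (Hyvärinen and Hurri, 2004), or replaced by reflection symmetry (Mesters and Zwiernik, 2024) or pairwise mean independence (Ribot et al., 2025). For independent sources, overcomplete identifiability is well understood (Eriksson and Koivunen, 2004; Wang and Seigal, 2024).

Results that allow both departures use additional information. This may be sparseness, which makes the cross-moments small (Barak et al., 2015). It may also be a family of covariance matrices for known lags or segments, which identifies on the order of $C^2$ sources (Balkan et al., 2015; Domanov and De Lathauwer, 2016). Pooling discards exactly these labels.

Here, we determine what the pooled distribution alone can identify when the phases are random and the envelopes are arbitrarily dependent. The thresholds for generic identifiability, in the sense of Theorems 1–3, are:

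| Pooled data | Mixing | Number of sources as $C\to\infty$ |
|---|---|---|
| Time-domain samples | real | $C^2/\sqrt{12}\approx0.29\,C^2$ |
| Fourier coefficients | real | $C^2/2$ |
| Fourier coefficients | complex | $C^2/\sqrt2\approx0.71\,C^2$ |

Thus the Fourier representation gains a factor of $\sqrt3$, and generic phase lags gain a further factor of $\sqrt2$. To our knowledge, no earlier result identifies a superlinear number of such sources from their pooled distribution without a sparseness assumption.

The second row reduces to a known subspace problem. The other two rows are suggested by counting fourth-order parameters, but a count does not prove them. Such counts can fail (Boij and Conca, 2018), they do not give uniqueness, and they ignore higher-order statistics. Our proof has three corresponding ingredients: 1) an asymptotically sharp rank theorem for products of rank-one quadratic forms, 2) a description of the competing sources that fit in the tangent space of the model, and 3) a construction of distinct models with identical distributions.

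## 2. Model

### 2.1. Pooled data and phase symmetry

Let $x$ be the vector of the $C$ channels at a randomly chosen sampling index. The index is a time point in basic ICA, and a window together with a frequency in Fourier-ICA. We assume

$$x=As=\sum_{p=1}^P a_ps_p \tag{1}$$

and consider three settings:

- **TD** (time domain): $s$ and $A$ are real.
- **FR** (Fourier, real mixing): $s$ is complex and $A$ is real.
- **FC** (Fourier, complex mixing): $s$ and $A$ are complex.

Denote by $\mathbb F$ the field in which the sources take their values. We call the distribution $\mu$ of $s$ *phase-symmetric* if it is unchanged when each $s_p$ is multiplied by its own constant of modulus one in $\mathbb F$. The joint distribution of the envelopes $|s_1|,\dots,|s_P|$ is unrestricted.

To see how this symmetry arises, let the analytic signal of source $p$ be $e^{\mathrm i\phi_p}z_p(\tau)$. Here $z$ is an arbitrary vector process, and the offsets $\phi_p$ are uniform, mutually independent, and independent of $z$. The short-time Fourier coefficients of these signals are phase-symmetric over $\mathbb C$, and the real parts of the signals are phase-symmetric over $\mathbb R$. Unlike independence, the symmetry survives pooling.

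A *model* is a pair $(A,\mu)$ in which $\mu$ is phase-symmetric, has finite fourth moments, and is scaled so that $E\{|s_p|^2\}=1$. Models converge when the matrices converge, the distributions converge weakly, and $E\{\|s\|^4\}$ converges to its value under the limit.

### 2.2. Kurtosis and envelope coupling

For a zero-mean real or complex variable, put $\mathrm{kurt}(y)=E\{|y|^4\}-2(E\{|y|^2\})^2-|E\{y^2\}|^2$. Phase symmetry annihilates every moment in which the sources are not paired. Hence, for $u\in\mathbb F^C$,

$$\mathrm{kurt}(u^*x)=\Phi_{A,K}(u):=\sum_{p,r}K_{pr}\,|u^*a_p|^2\,|u^*a_r|^2 . \tag{2}$$

The *coupling matrix* $K$ has diagonal entries $\mathrm{kurt}(s_p)$. Its off-diagonal entries are $3\,\mathrm{cov}(s_p^2,s_r^2)$ for real sources and $2\,\mathrm{cov}(|s_p|^2,|s_r|^2)$ for complex ones. Thus $K$ describes the network of power correlations. Adding independent zero-mean Gaussian noise to $x$ does not change (2).

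### 2.3. Identifiability

Call $(A',K')$ *equivalent* to $(A,K)$ if, after reordering the sources,

$$a'_p=d_pa_p,\qquad K'_{pr}=K_{pr}/(|d_p|^2|d_r|^2)$$

for nonzero scalars $d_p$. Equivalent pairs give the same function (2).

A model is *identifiable* if every model in the same setting with at most $P$ sources and the same distribution of $x$ has an equivalent pair. The competing model is not required to be generic.

## 3. Results

All proofs are given in the Appendix.

### 3.1. Identifiability below the threshold

Put $\kappa=1/\sqrt{12}$ in setting TD and $\kappa=1/\sqrt2$ in setting FC.

**Theorem 1.** *Consider setting TD or FC, and fix $\varepsilon\in(0,\kappa)$. Assume the following:*

1. *$C$ is sufficiently large, depending only on $\varepsilon$.*
2. *$C\le P\le(\kappa-\varepsilon)C^2$.*

*Then there is a nonzero polynomial $\Delta$ in the real coordinates of $(A,K)$ with the following property. If $\Delta(A,K)\ne0$ and $\Phi_{A',K'}=\Phi_{A,K}$, where $A'$ has at most $P$ columns and $K'$ is real symmetric, then $(A',K')$ is equivalent to $(A,K)$. The models with $\Delta(A,K)\neq0$ are identifiable, and they form an open dense set.*

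Since only (2) is used, the conclusion holds if either model contains Gaussian noise of unknown covariance. Without noise, the covariance of $x$ also fixes $|d_p|=1$. The covariance matrix of the source powers is then determined up to ordering, even though for $P>C$ no matrix unmixes the sources.

The Gaussian model of Hyvärinen et al. (2010) is a special case.

**Corollary 1.** *In setting FC, make the assumptions of Theorem 1. Pool $F>P$ frequencies with equal weights. At frequency $f$, let the sources be independent circular Gaussian variables with variances $v_{f,p}>0$, whose averages over $f$ equal one. Then the model is identifiable for almost all $(A,v)$.*

The parameters can also be estimated at the usual rate.

**Corollary 2.** *Make the assumptions of Theorem 1, with $\Delta(A,K)\ne0$, and take $N$ independent observations with finite eighth moments. Rescale the true columns to unit norm. Fit (2) to the sample kurtosis by least squares in the polynomial coefficients, over unit-norm columns and a compact set of coupling matrices containing the true one. Up to order and phases, the error of a global minimizer is $O(N^{-1/2})$ in probability.*

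### 3.2. Non-identifiability above the threshold

The constants in Theorem 1 cannot be improved by using statistics of higher order.

**Theorem 2.** *Consider setting TD or FC, and fix $\varepsilon>0$. Assume the following:*

1. *$C$ is sufficiently large, depending only on $\varepsilon$.*
2. *$P\ge(\kappa+\varepsilon)C^2$.*

*Then every nonempty open set of models contains two models which give exactly the same distribution of $x$, but whose mixing matrices do not agree up to order and scaling of the columns.*

No noise is needed. The two matrices differ by a small rotation of two columns, so the rotational indeterminacy of Gaussian sources returns arbitrarily close to any model, however non-Gaussian.

### 3.3. Fourier coefficients with real mixing

In setting FR, the condition on the coupling is explicit and $C$ need not be large.

**Theorem 3.** *Consider setting FR with $C\ge2$.*

1. *If $P\le\binom C2$, then for generic $A$ and every nonsingular $K$, the function (2) determines $(A,K)$ up to equivalence among pairs with at most $P$ real columns.*
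2. *If $P\ge\binom C2+2$, then the conclusion of Theorem 2 holds.*

The proof computes the span of the matrices $a_pa_p^T$ from the pooled kurtosis by linear algebra. The columns can then be sought by existing methods for finding rank-one matrices in a subspace (De Lathauwer et al., 2007).

## 4. General discussion

Random phases suffice to identify quadratically many generic sources and their envelope couplings. Independence, sparseness, and time-frequency labels are not needed. The three thresholds give a precise sense in which both modelling choices of Fourier-ICA add information. The gain from complex mixing requires phase lags that are really present in the data.

Theorem 1 is also an algebraic uniqueness result. In setting TD, (2) is the output of a network with two quadratic hidden layers. Kruskal-type conditions for such networks (Usevich et al., 2025) allow a first layer whose width is linear in the input dimension. Theorem 1 identifies a generic first layer up to the asymptotically optimal quadratic width, when the remaining layers realize a generic $K$.

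The results have limits. Theorems 1 and 2 are asymptotic, and we have not computed how large $C$ must be. Theorem 1 does not decide particular coupling matrices, such as diagonal ones. Theorem 2 shows that non-identifiable models are dense, not that every model is non-identifiable. Phase symmetry requires a phase-locked network to be represented by one column, as in the narrow-band model of Hyvärinen et al. (2010). Finally, we give no efficient algorithm in settings TD and FC.

## A. Mathematical analysis

### A.1. Notation

Sections A.1–A.3 concern settings TD and FC. For $a,b\in\mathbb F^C$, define real polynomials in $u$ by

$$[a,b](u)=\mathrm{Re}\{(u^*a)\overline{(u^*b)}\},\qquad q_a=[a,a],\qquad q_p=q_{a_p}.$$

The bracket is symmetric and real-bilinear, and $[\lambda a,b]=[a,\bar\lambda b]$. Put $T_a=\{[a,b]:b\in\mathbb F^C\}$, so that $\dim T_a\le2C$.

Spans of columns are taken over $\mathbb F$. Spans of polynomials are real, except in Section A.2. The product of two spaces of polynomials is the span of the products of their elements. Let $R_1$ be the span of all $q_a$, let $R_k=R_1^k$, and let $V=\mathrm{span}(q_1,\dots,q_P)$.

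In TD, the complexification of $R_k$ is the symmetric power $S^{2k}X$, where $X$ is the space of linear forms in $u$. In FC it is $S^kX\otimes S^kY$, where $X$ and $Y$ consist of the linear forms in $\bar u$ and $u$. Thus $\dim R_1\le C^2$, while $\dim R_2$ equals $\binom{C+3}4$ or $\binom{C+1}2^2$. In both cases,

$$\dim R_2=(1+o(1))\,\kappa^2C^4/2. \tag{3}$$

"Generic" means outside a proper algebraic subset. We use standard facts about semialgebraic sets (Bochnak et al., 1998). In particular, such a set of measure zero lies in a proper algebraic subset.

The rank of a list of vectors depending polynomially on parameters is generically equal to its maximum. A statement comparing such ranks is therefore either generically true or generically false. Which alternative holds is unaffected by relabelling the sources.

A polynomial vanishing at all real points is zero, and so is a polynomial in $(\xi,\eta)$ vanishing whenever $\eta=\bar\xi$. Generic ranks may therefore be computed with $q_p=\xi_p^2$ in TD and $q_p=\xi_p\eta_p$ in FC, for arbitrary complex $\xi_p\in X$ and $\eta_p\in Y$. For the same reason, together with polarization, the squares $q_a^2$ span $R_2$ when $a$ ranges over any nonempty open set.

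### A.2. Products of rank-one forms

**Proposition 1.** *Fix $\varepsilon>0$. For large $C$ and generic $A$:*

1. *If $P\le(\kappa-\varepsilon)C^2$, the products $q_pq_r$, $p\le r$, are linearly independent.*
2. *If $P\ge(\kappa+\varepsilon)C^2$, then $V^2=R_2$.*
3. *Uniformly for $P\le(\kappa-\varepsilon)C^2$, we have $\dim R_1V\ge(1-o(1))\,\kappa C^2P/2$.*

PROOF. We work over $\mathbb C$. The main step is the following lemma. Its splitting of one factor into sectors is adapted from the tightness construction for the quantum Lovász local lemma by He et al. (2019).

**Lemma 1.** *Let $k\in\{2,3\}$ and $\alpha=k^{-1/2}$. Let $X_1,\dots,X_4$ be independent spaces of linear forms, each of dimension $d$ divisible by 6. For each pair $\{i,j\}$, let $V_{ij}\subset X_iX_j$ be spanned by $n=\lfloor\alpha d^2+d\rfloor$ generic products of a form in $X_i$ and a form in $X_j$. Then the first $k$ of the spaces*

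$$V_{12}V_{34},\qquad V_{13}V_{24},\qquad V_{14}V_{23}$$

*have sum $X_1X_2X_3X_4$.*

Proof of Lemma: Put $\nu=\sqrt k-1$, so that $\alpha\nu=1-\alpha$ and $(1+\nu)/k=\alpha$. Fix subspaces $N_l\subset X_l$ of dimension $\lceil\nu d\rceil$. We first show that, for every ordering $(j,l,r)$ of $(2,3,4)$, generically

$$X_jV_{lr}+N_lV_{jr}=X_2X_3X_4. \tag{4}$$

One example for each ordering suffices. Write $X_r=X'\oplus X''$ with $\dim X'=\lceil\alpha d\rceil$, and $X_l=N_l\oplus N'$. Take

$$V_{jr}=X_jX',\qquad V_{lr}=X_lX''+N'X'.$$

Both are spanned by products. Their dimensions are at most $\alpha d^2+d$ and $(1-\alpha\nu)d^2=\alpha d^2$, respectively. The left side of (4) contains $X_jX_lX''$, $X_jN'X'$ and $X_jN_lX'$, which proves (4).

Now fix $V_{23},V_{24},V_{34}$ satisfying (4) for all orderings. Split $X_1=D_2\oplus\dots\oplus D_{k+1}$ into parts of equal dimension. Let $\sigma$ be a cyclic permutation of $\{2,\dots,k+1\}$, and for $j$ in this set put

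$$V_{1j}=D_jX_j+D_{\sigma^{-1}(j)}N_j.$$

This is spanned by $(d/k)(d+\lceil\nu d\rceil)\le\alpha d^2+d$ products. Let $l=\sigma(j)$, and let $r$ be the remaining index in $\{2,3,4\}$. Then

$$V_{1j}V_{lr}+V_{1l}V_{jr}\supset D_j(X_jV_{lr}+N_lV_{jr})=D_jX_2X_3X_4.$$

Summing over $j$ gives an example with full span, which proves the lemma.

To continue with the Proposition, take $d=6\lceil\sqrt C\rceil$ and $b=\lfloor C/d\rfloor$. Choose independent $d$-dimensional blocks $X_1,\dots,X_b\subset X$, and in FC also $Y_1,\dots,Y_b\subset Y$.

In FC, use $k=2$ and take $n$ generic products from each $X_iY_j$. Apply Lemma 1 to $(X_i,Y_j,Y_{j'},X_{i'})$. It shows that $V^2$ contains every $X_iX_{i'}Y_jY_{j'}$ with $i<i'$ and $j<j'$. We have used $b^2n$ forms and obtained dimension at least $\binom b2^2d^4$.

In TD, use $k=3$. Take $\binom{d+1}2$ squares spanning each $S^2X_i$. For each $i<j$, take $n$ generic squares $(\xi+\xi')^2$ with $\xi\in X_i$ and $\xi'\in X_j$. Then $V$ contains the products $\xi\xi'$, so $V^2$ contains the product of any four distinct blocks. We have used $b\binom{d+1}2+\binom b2n$ forms and obtained dimension at least $\binom b4d^4$.

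In both settings, therefore, there is a number $P_C=(\kappa+o(1))C^2$ such that $P_C$ generic sources give

$$\dim V^2=(1-o(1))\dim R_2. \tag{5}$$

*Part 1.* We use a weak saturation argument in the manner of Kalai (1985). Suppose that for $P$ generic sources, some $q_pq_r$ with $p\ne r$ lies in the span of the other products. By relabelling, this holds for every pair.

Take $P_C$ generic sources, and let $B$ consist of the first $P-2$. For distinct $p,r\notin B$, apply the supposition to $B\cup\{p,r\}$. It expresses $q_pq_r$ through squares and products having a factor in $B$. Hence

$$\dim V^2\le\binom{P_C+1}2-\binom{P_C-P+2}2\le(\kappa^2-\varepsilon^2+o(1))\,C^4/2,$$

contradicting (3) and (5). So any relation involves only the squares $q_p^2$. These are generically independent, because such squares span $R_2$ and $P\le\dim R_2$.

*Part 2.* We use a restriction argument related to that of Green (1989). Choose $\delta>0$ with $\kappa(1+\delta)^2<\kappa+\varepsilon$, and put $j=\lceil\delta C\rceil$. For large $C$ we have $P\ge P_{C+j}$. By (5), for $P$ generic sources on $C+j$ channels, the annihilator $N$ of $V^2$ has dimension $o(C^4)$.

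Consider TD, where $N\subset S^4X^*$. If Part 2 fails, then no choice of $P$ squares in $C$ variables has spanning products. Restricting our forms to a subspace $L$ thus gives

$$N\cap S^4L\ne0\quad\text{for every }C\text{-dimensional }L\subset X^*. \tag{6}$$

The subspaces of dimension $\dim N$ satisfying (6) form a nonempty closed $GL(X)$-invariant subset of a Grassmannian. A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point (Borel, 1991, Theorem 10.4). We may therefore replace $N$ by a subspace which satisfies (6) and is invariant under the triangular matrices in a basis $e_1,\dots,e_{C+j}$.

Invariance under diagonal matrices makes $N$ a span of monomials. Triangular invariance allows any factor $e_i$ of such a monomial to be replaced by $e_{i'}$ with $i'<i$. By (6), $N$ contains a monomial in $e_{j+1},\dots,e_{j+C}$. Hence it contains all quartic monomials in $e_1,\dots,e_j$. This gives $\dim N\ge j^4/24$, a contradiction.

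In FC, use $GL(X)\times GL(Y)$ and the spaces $S^2L\otimes S^2L'$, where $L\subset X^*$ and $L'\subset Y^*$ have dimension $C$. The same steps give $\dim N\ge j^4/4$, again a contradiction.

*Part 3.* Let $g(P)$ be the generic dimension of $R_1V=\sum_pR_1q_p$. The dimension of a sum of subspaces is submodular, so by relabelling $g$ is concave. Also $g(0)=0$. Thus $g(P)\ge Pg(P_C)/P_C$, and the claim follows from (3) and (5). ∎

### A.3. Proof of Theorem 1

Let $\Theta$ be the real vector space of pairs $\theta=(A,K)$ with $K$ real symmetric. Regard (2) as a polynomial map $\Phi:\Theta\to R_2$. The image of its differential is

$$\mathcal T_\theta=V^2+\sum_pT_{a_p}\ell_p,\qquad \ell_p=\sum_rK_{pr}q_r.$$

In particular,

$$\dim\mathcal T_\theta\le\binom{P+1}2+2CP. \tag{7}$$

We start from a standard observation, which underlies tangential criteria for tensor identifiability (Chiantini and Ottaviani, 2012).

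**Lemma 2.** *For generic $\theta$, every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ satisfies $\mathcal T_{\theta'}\subset\mathcal T_\theta$.*

Proof of Lemma: Complexify $\Phi$, and let $Z$ be the Zariski closure of its image. It is irreducible, and its dimension is the generic rank of the differential. For generic $\theta$, this rank is attained and $\Phi(\theta)$ is a smooth point of $Z$. The tangent space of $Z$ there is then the complexification of $\mathcal T_\theta$. By the chain rule it contains $\mathcal T_{\theta'}$, which proves the lemma.

Fix an integer $m>24/(\kappa\varepsilon)$. The next lemma shows that a competing column can involve only boundedly many true columns. It uses invariance under changes of channel coordinates. Blomenhofer and Casarotti (2023) used such invariance in a different way to compute dimensions of secant varieties.

**Lemma 3.** *For generic $\theta$, if $q_b^2\in\mathcal T_\theta$, then $b$ lies in the span of at most $m$ columns of $A$.*

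Proof of Lemma: Let $\mathcal I$ be the set of pairs $(\theta,b)$ violating the conclusion. It is semialgebraic. It is also invariant under $(A,K,b)\mapsto(GA,K,Gb)$ for $G\in GL_C(\mathbb F)$. Suppose its projection to $\Theta$ has positive measure.

Partition $\mathcal I$ into finitely many invariant manifolds by repeatedly removing the locus where the remaining set is a manifold of top dimension. Here we use a fixed finite order of smoothness, large enough for Sard's theorem. By that theorem, one piece $\Sigma$ has a point $(\theta,b)$ at which the projection to $\Theta$ is a submersion.

Let $\Lambda\subset\Theta\times\mathbb F^C$ be the tangent space there, and put $\Lambda_0=\{\dot b:(0,\dot b)\in\Lambda\}$. Then $\Lambda$ defines a real-linear map $\psi:\Theta\to\mathbb F^C/\Lambda_0$. Invariance gives

$$\psi(HA,0)=Hb+\Lambda_0\qquad\text{for all }H\in\mathbb F^{C\times C}.$$

Given any $m$ columns, we can choose $H$ to annihilate them while $Hb$ is arbitrary. Therefore, the images under $\psi$ of perturbations of single columns span $\mathbb F^C/\Lambda_0$, even when any $m$ columns are forbidden.

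Put $h=\lceil2C/m\rceil$. Greedily choose at most $2C$ single-column perturbations whose images form a basis, forbidding a column once it has been used $h$ times. At most $m$ columns are ever forbidden, so this is possible. Let $W\subset\Theta$ be their real span.

Near $(\theta,b)$, the part of $\Sigma$ above $\theta+W$ is a manifold with tangent space $\Lambda\cap(W\times\mathbb F^C)$. This space projects onto $\mathbb F^C$. The second coordinate thus fills a neighbourhood of $b$. The corresponding squares span $R_2$, so

$$R_2=\sum_{\theta'\in\theta+W}\mathcal T_{\theta'}. \tag{8}$$

We now bound the right side. Suppose a moved column $a_p$ has directions $c_{p,1},\dots,c_{p,n_p}$. Take all brackets of two vectors from the list $a_p,c_{p,1},\dots,c_{p,n_p}$, and let $Q$ be their span over all moved columns. Then

$$\dim Q\le\sum_{p:\,n_p\ge1}\binom{n_p+2}2\le3\sum_pn_p^2\le6hC.$$

On $\theta+W$, every $q_p$ and every $\ell_p$ changes only by an element of $Q$. Hence the sum in (8) is contained in

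$$\mathcal T_\theta+R_1Q+\sum_{p,i}T_{c_{p,i}}\ell_p.$$

By (3) and (7),

$$\frac{\kappa^2}2\le\frac{(\kappa-\varepsilon)^2}2+\frac{12}m+o(1).$$

Since $\kappa^2-(\kappa-\varepsilon)^2\ge\kappa\varepsilon$, this contradicts the choice of $m$ for large $C$, and proves the lemma.

It remains to exclude short combinations of columns. Let $S$ be a set of $2m$ indices, and let $i,j,k\notin S$ be distinct. Define three spaces:

- $J_S=\sum_{p\in S}T_{a_p}R_1$.
- $B_{ij}$ is spanned by the $[c,c']$ with $c,c'\in\mathrm{span}(a_i,a_j)$. Its dimension is at most 4.
- $N_{ijk}$ is spanned by the $g\,[c,c']$ with $g\in B_{ij}$, $c\in\mathrm{span}(a_i,a_j)$ and $c'\in\mathrm{span}(a_i,a_j,a_k)$.

**Lemma 4.** *For generic $\theta$, there are no such $S,i,j,k$ and nonzero $\lambda\in\mathbb F$ with*

$$[a_i,\lambda a_j]\,q_k\in\mathcal T_\theta+J_S+N_{ijk}. \tag{9}$$

Proof of Lemma: The space on the right is spanned by finitely many vectors which are polynomial in $\theta$. A nonzero $\lambda$ exists exactly when appending $[a_i,a_j]q_k$, and in FC also $[a_i,\mathrm ia_j]q_k$, raises the rank by less than $\dim_{\mathbb R}\mathbb F$. This is a comparison of ranks. So if the lemma fails, then for generic $\theta$, (9) is solvable for *every* choice of $S,i,j,k$.

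Fix $S$. Let $\pi$ restrict polynomials to the orthogonal complement of the columns indexed by $S$, which has dimension $C'=C-2m$. Then $\pi J_S=0$. By Fubini's theorem, we may assume that the projections $\tilde a_p$ of the other columns are generic in this complement.

*Case 1: $P\le C^{5/4}$.* Since $P\ge C$, we can choose $C'$ projected columns forming a basis. Use the coordinates $y_p=u^*\tilde a_p$.

For each triple $i<j<k$ of these indices, (9) gives an element of $\pi\mathcal T_\theta$ involving only $y_i,y_j,y_k$ and their conjugates. Its coefficient of $y_i\bar y_jy_k\bar y_k$ is nonzero, because elements of $\pi N_{ijk}$ have degree at most one in $(y_k,\bar y_k)$. This monomial occurs for no other triple, so the elements are independent. Thus $\dim\mathcal T_\theta\ge\binom{C'}3$, whereas (7) gives $\dim\mathcal T_\theta=O(C^{5/2})$. This is a contradiction.

*Case 2: $P>C^{5/4}$.* Choose a set $I$ of $5C$ indices outside $S$, and put

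$$\mathcal U=\pi\Big(\mathcal T_\theta+\sum_{i\ne j\in I}B_{ij}(T_{a_i}+T_{a_j})\Big).$$

By (7), $\dim\mathcal U\le P^2/2+O(C^3)$. For $k\notin S\cup I$, define

$$L_k=\{g\in\pi R_1:\ g\,\pi q_k\in\mathcal U\}.$$

By (9), $L_k$ contains a form $[\tilde a_i,\lambda_{ij}\tilde a_j]$ with $\lambda_{ij}\ne0$ for all distinct $i,j\in I$. We claim that $L_k$ has codimension at most $C$ in $\pi R_1$.

The linear functionals on $\pi R_1$ have the form $[c,c']\mapsto\mathrm{Re}(c^*Hc')$ with $H$ Hermitian. In TD, if $H$ annihilates $L_k$, then $\tilde a_i^TH\tilde a_j=0$ for all distinct $i,j\in I$. Hence $H\tilde a_i=0$ for all $i\in I$, and $H=0$.

In FC, let $H$ and $H'$ annihilate $L_k$. Fix $i\in I$, and put $z=H\tilde a_i$ and $z'=H'\tilde a_i$. For every $j\in I\setminus\{i\}$, the numbers $\tilde a_j^*z$ and $\tilde a_j^*z'$ lie on a common real line through zero. Equivalently,

$$|\tilde a_j^*(z+\mathrm iz')|=|\tilde a_j^*(z-\mathrm iz')|.$$

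The moduli of the inner products with at least $4C'-2$ generic vectors determine every vector of $\mathbb C^{C'}$ up to a phase (Balan et al., 2006). So $z+\mathrm iz'=e^{\mathrm i\phi}(z-\mathrm iz')$ for some $\phi$, that is,

$$\sin(\phi/2)\,z=\cos(\phi/2)\,z'.$$

Thus $H\mapsto H\tilde a_i$ has real rank at most one on the annihilator of $L_k$. Letting $\tilde a_i$ run through a basis proves the claim.

Summing over $k$, we obtain

$$\dim\sum_{k\notin S\cup I}(\pi R_1)(\pi q_k)\le\dim\mathcal U+CP\le P^2/2+O(C^3).$$

There are $(1-o(1))P$ such indices $k$. Proposition 1(3), applied on $C'$ channels with $\varepsilon/2$, bounds the left side below by $(1-o(1))\kappa C^2P/2$. Dividing by $P/2$ gives

$$(1-o(1))\,\kappa C^2\le P+O(C^{7/4}).$$

This contradicts Assumption 2 and proves the lemma.

To finish the proof of the Theorem, take $\theta$ satisfying Proposition 1(1) and Lemmas 2–4. We may also require that the differential has maximal rank, that all $K_{pp}\ne0$, and that $\Phi(\theta)$ does not vanish identically on the orthogonal complement of any $m$ or fewer columns. For generic $A$, the last requirement excludes only finitely many proper linear subspaces of matrices $K$.

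Let $\Phi(A',K')=\Phi(\theta)$, padding with zeros if $A'$ has fewer than $P$ columns. Denote its columns by $b_1,\dots,b_P$. By Lemma 2, all $q_{b_r}q_{b_{r'}}$ lie in $\mathcal T_\theta$. By Lemma 3, each $b_r$ is a combination, with nonzero coefficients, of the columns indexed by a set $S_r$ of size at most $m$.

Suppose $S_1$ contains distinct indices $i,j$. Not all $S_r$ are contained in $S_1$, since otherwise $\Phi(\theta)$ would vanish on the orthogonal complement of those columns. So, after reordering, there is $k\in S_2\setminus S_1$. Choose $S$ of size $2m$ which avoids $i,j,k$ and contains the rest of $S_1\cup S_2$. Modulo $J_S$,

$$q_{b_1}q_{b_2}\equiv q_{\beta a_i+\beta'a_j}\;q_{\beta''a_k+c},\qquad\beta\beta'\beta''\ne0,\quad c\in\mathrm{span}(a_i,a_j).$$

The second factor equals $|\beta''|^2q_k+[c,2\beta''a_k+c]$. Reducing further modulo $N_{ijk}$ and $V^2$ therefore leaves

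$$2|\beta''|^2\,[a_i,\bar\beta\beta'a_j]\,q_k.$$

This gives (9), contrary to Lemma 4.

Hence every $b_r$ is a multiple of a single column of $A$. Since the $q_pq_r$ are independent and $K_{pp}\ne0$, each of the $P$ columns must occur with a nonzero multiple, and so occurs exactly once. Comparing coefficients shows that the two pairs are equivalent. All excluded $\theta$ lie in the zero set of one nonzero polynomial, which we take as $\Delta$.

If the covariances also agree, then $\sum_p(|d_p|^2-1)q_p=0$. This gives $|d_p|=1$, as stated after the Theorem.

Finally, $K$ is continuous in $\mu$, so $\Delta\ne0$ defines an open set of models. Every sufficiently small positive definite matrix $M$ is an attainable covariance matrix of the powers: take $|s_p|^2=1+(M^{1/2}\zeta)_p$, where $\zeta$ consists of independent random signs. Thus some model has $\Delta\ne0$.

Join any model to this one by interpolating the matrices and mixing the distributions. Since $K$ is affine in $\mu$, the value of $\Delta$ is a nonzero polynomial along this path. This proves density. ∎

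### A.4. Proof of Theorem 2

The two lemmas in this section hold in all three settings, with $q_p(u)=|u^*a_p|^2$ and $V$ as before.

Let $\gamma$ be the standard Gaussian density on $\mathbb F^P$. Let $\mathcal G$ be the class of Gram–Charlier probability densities

$$h(|s_1|^2,\dots,|s_P|^2)\,\gamma(s),$$

where, for some $n$ and $\delta>0$, the polynomial $h$ has degree at most $n$ and

$$h(z)\ge\delta\,(1+z_1+\dots+z_P)^n\qquad\text{for }z\ge0. \tag{10}$$

This class is convex.

**Lemma 5.** *Every source distribution of a model is a limit of members of $\mathcal G$ with unit variances.*

Proof of Lemma: First ignore the variances. By truncation and smoothing, it suffices to approximate a bounded, compactly supported, phase-symmetric density $\rho$.

Polynomials are dense in $L^2((1+\|s\|^4)\gamma)$, because this weight has exponential moments. Choose real polynomials $g_n\to\sqrt{\rho/\gamma}$ in this space. Averaging over phases, we may take them to be polynomials in the $|s_p|^2$. By the Cauchy–Schwarz inequality, $g_n^2\gamma\to\rho$ in $L^1$ with weight $1+\|s\|^4$. Adding a sufficiently small term as in (10) and normalizing gives approximations in $\mathcal G$.

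The variance vectors of $\mathcal G$ are therefore dense in the positive orthant. Fix finitely many members whose variance vectors have $(1,\dots,1)$ in the interior of their convex hull. Mixing these into the approximations, with total weight tending to zero, makes the variances exactly one. This proves the lemma.

**Lemma 6.** *Let $\mu\in\mathcal G$ have unit variances. Suppose that $A_t\to A$ as $t\to0$, that $A_tA_t^*=AA^*$, and that the corresponding spaces satisfy $V_t^k=V^k$ for all $k\ge2$. Then, for small $t$, there are models $(A_t,\mu_t)\to(A,\mu)$ with the same distribution of $x$ as $(A,\mu)$.*

Proof of Lemma: The Fourier transform commutes with phase rotations and preserves the degree of a polynomial multiplying a Gaussian. It therefore gives a linear bijection $h\leftrightarrow H$ of real polynomials of degree at most $n$, such that $h\gamma$ has transform

$$H(|\omega_1|^2,\dots,|\omega_P|^2)\,e^{-c\|\omega\|^2}.$$

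Here $c=1/2$ for real sources and $c=1/4$ for complex ones. Unit mass and unit variances mean exactly that $H-1$ has no terms of degree zero or one. The characteristic function of $As$ is

$$H(q_1(u),\dots,q_P(u))\,e^{-c\,u^*AA^*u}. \tag{11}$$

Let $L_t$ substitute the forms of $A_t$ into polynomials with terms of degrees $2,\dots,n$, and let $L_0$ do the same for $A$. All these maps have image $V^2\oplus\dots\oplus V^n$, and $L_t\to L_0$. Choose a right inverse $\Gamma$ of $L_0$. For small $t$, put

$$H_t=H+\Gamma(L_t\Gamma)^{-1}(L_0-L_t)(H-1).$$

Then $H_t\to H$ and $L_t(H_t-1)=L_0(H-1)$.

The corresponding $h_t$ converge coefficientwise to $h$ and have degree at most $n$. By (10), they are positive on $z\ge0$ for small $t$. They define phase-symmetric probability distributions $\mu_t\to\mu$ with unit variances, and (11) is unchanged. This proves the lemma.

Now take a nonempty open set of models. By Lemma 5 and Proposition 1(2), it contains $(A,\mu)$ with $\mu\in\mathcal G$, with $V^2=R_2$, and with no parallel columns. Let $A_t$ be obtained by replacing $(a_1,a_2)$ with

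$$(a_1\cos t+a_2\sin t,\ -a_1\sin t+a_2\cos t).$$

Then $A_tA_t^*=AA^*$, and $V_t^2=R_2$ for small $t$. This implies $R_1V_t=R_2$, and by induction $V_t^k=R_k$ for all $k\ge2$.

Lemma 6 gives models $(A_t,\mu_t)$ in the open set with the same distribution of $x$. For small $t\ne0$, the first column of $A_t$ is parallel to no column of $A$. ∎

### A.5. Proof of Theorem 3

Identify $V$ with the span of the real symmetric matrices $a_pa_p^T$.

*Part 1.* For real $\xi,\eta$ we have $q_p(\xi+\mathrm i\eta)=(\xi^Ta_p)^2+(\eta^Ta_p)^2$. Hence

$$\Phi_{A,K}(\xi+\mathrm i\eta)-\Phi_{A,K}(\xi)-\Phi_{A,K}(\eta)=2\sum_{p,r}K_{pr}(\xi^Ta_p)^2(\eta^Ta_r)^2.$$

The matrices $\xi\xi^T$ span the symmetric matrices, so (2) determines the operator

$$M\mapsto\sum_{p,r}K_{pr}\,(a_r^TMa_r)\,a_pa_p^T.$$

For generic $A$ with $P\le\binom C2$, the $a_pa_p^T$ are independent, and their multiples are the only rank-one matrices in $V$ (Wang and Seigal, 2024, Theorem 4.1 and Lemma 4.4). Since $K$ is nonsingular, the operator has range $V$.

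For a competing pair, this range lies in a span $V'$ of at most $P$ rank-one matrices. Thus $V'=V$, and those matrices form a basis of $V$. The columns therefore agree up to order and scaling, and the operator then determines $K$.

*Part 2.* Take $(A,\mu)$ in the given open set, with $A$ generic and $\mu\in\mathcal G$. The matrices $a_1c^T+ca_1^T$ form a subspace of codimension $\binom C2$ in the symmetric matrices. The other $P-1$ generic rank-one matrices span the quotient. Hence $a\mapsto aa^T \bmod V$ is a submersion at $a_1$.

Its target has dimension $\max\{0,\binom{C+1}2-P\}\le C-2$. Its zero set near $a_1$ is therefore a manifold of dimension at least two, and contains vectors $b_t\to a_1$ not parallel to $a_1$.

Replace $a_1$ by $b_t$. For small $t$, the new rank-one matrices still span $V$. By the right-inverse argument of Lemma 6, $AA^T$ is a combination of them with coefficients tending to one. Rescale the columns by the square roots of these coefficients. This gives $A_t\to A$ with $A_tA_t^T=AA^T$ and $V_t=V$. The first column of $A_t$ is parallel to no column of $A$, and Lemma 6 completes the proof. ∎

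### A.6. Proofs of the corollaries

For Corollary 1, the pooled distribution is phase-symmetric. For all $p,r$, including $p=r$,

$$K_{pr}=\frac2F\sum_f(v_{f,p}-1)(v_{f,r}-1).$$

The vectors $(v_{f,p}-1)_f$ range over a neighbourhood of zero in a space of dimension $F-1\ge P$. So every small positive definite $K$ occurs. Consequently $\Delta(A,K(v))$ is a nonzero polynomial, and it vanishes only on a set of measure zero. ∎

For Corollary 2, the sample kurtosis function is within $O(N^{-1/2})$ of $\Phi(\theta)$ in probability, and so is its least-squares fit. Compactness and Theorem 1 give consistency up to order and phases.

The differential of $\Phi$ has maximal rank at $\theta$, and this is unaffected by rescaling. By the constant rank theorem, its kernel is the tangent space of the fibre. By Theorem 1, this consists of the column rescalings. Once norms and phases are fixed locally, $\Phi$ is therefore an immersion and has a Lipschitz local inverse on its image. This gives the stated rate. ∎
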